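# How Many Records Must One-Shot Federated Learning Reveal?

Claude

*Autonomous unpublished manuscript*

## Abstract

A single round of communication is often presented as a privacy safeguard. We show that it can force the exact disclosure of training records. Consider $m$ nodes holding $n$ i.i.d. records each, with $N=mn$ and messages of any length. Suppose that an attacker who knows the distribution and makes $n$ guesses per node recovers at most $K\in[1,N]$ records in expectation. In the worst case over smooth, strongly convex losses with Lipschitz Hessian and over high-entropy distributions, the optimal mean-squared error is then of order
$$\frac1N+\frac1{n^2K}.$$
This holds in dimension $d\gtrsim\log(ND)+n/K$, for records of $D\gtrsim d\log(dN)$ bits. With slightly longer records, $O(\log N)$ rounds reach the error $1/N$ with negligible leakage. For arbitrary sample sizes, we determine the trade-off up to a factor polynomial in $d$ and $\log N$, under similar conditions. Finally, for median regression with Boolean features and $m\ge n^2\,\mathrm{poly}(d,\log N)$, we give a polynomial-time reconstruction attack on every one-shot protocol that attains the centralized rate.

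**Keywords:** Federated Learning; Data Reconstruction; Minimax Lower Bounds; Unbalanced Sample Sizes; Linear Models

## 1 Introduction

In federated learning, $m$ nodes keep their own samples, of sizes $n_1,\dots,n_m$ summing to $N$, and a server estimates a parameter from the messages they send. The one-shot setting allows a single message per node. It saves communication, and it does not require the nodes to be available at the same time.

Garin, Evgeniou and Vayatis study this setting with unbalanced sample sizes. They show that averaging local estimates with weights $n_i/N$ has mean-squared error (MSE) of order at most $1/N+m^2/N^2$, and they propose better weights. This bound matches the centralized rate $1/N$ when the average sample size is at least of order $m$. Privacy is one of their main motivations. They expect that fewer rounds and smaller models leave less room for the reconstruction of training data.

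We examine this expectation through two questions. (i) Can a one-shot protocol, with messages of any length, remove the term $m^2/N^2$ without exposing records? (ii) If not, how many records must be exposed for a given accuracy, and how does this number depend on the sample sizes?

For comparable sample sizes, in the worst case over smooth strongly convex losses and for a suitable range of dimensions and record lengths, the answer to (i) is no. Exposing $K$ records allows the term $m^2/N^2$ to be divided by $K$, and no protocol does better. Multi-round protocols have no such cost, so *reducing the number of rounds to one can create a leak*. When $K\ge\max_i n_i$, this already happens with $O(\log N)$ parameters. In that range we also answer (ii) for arbitrary sample sizes, up to logarithmic factors.

Section 2 reviews related works and Section 3 gives the setting. Section 4 states the trade-off. Section 5 presents an efficient attack on a linear model. Section 6 contains the proofs.

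## 2 Related works

Zhang et al. (2013) proved the bound $1/N+1/n^2$ for one-shot averaging, and improved it by bias correction under additional smoothness. Lower bounds for arbitrary one-shot protocols assume short messages (Arjevani and Shamir (2015); Salehkaleybar et al. (2021)). They do not say whether a long message must expose anything. Our construction shares an idea with the latter work: a node cannot tell where, near its own estimate, the server will need the gradient.

The closest results concern local differential privacy. Kasiviswanathan et al. (2011) separated interactive from non-interactive protocols by a problem in which one hidden parameter selects the statistic needed to learn another. We borrow this two-stage design. Dagan and Feldman (2020) proved such a separation for convex learning. Their bound is exponential in a power of the condition number, and so gives little for well-conditioned losses. These results concern one record per user and show that differential privacy fails. Such a failure does not imply that a record can be recovered, and Bhowmick et al. (2018) advocate large privacy parameters for this reason. We allow any number of records per node, keep the condition number at most 4, prove exact recovery, and match the number of recovered records with a protocol.

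Reconstruction from accurate statistics goes back to Dinur and Nissim (2003), and attacks on particular federated algorithms include that of Zhu et al. (2019). Brown et al. (2021) and Feldman et al. (2025) show that some learning tasks require memorization, measured by mutual information. Attias et al. (2024) obtain membership inference against accurate convex learners, and Levi and Dagan (2026) turn it into reconstruction. In these memorization results, the learned model is the source of the leak. In our trade-off the learned model is harmless, and the leak is due to the single round.

## 3 Setup and main assumptions

### 3.1 Protocols and leakage

Records belong to $\mathcal Z=\{-1,1\}^D$. Node $i$ holds $Z_{i1},\dots,Z_{in_i}$, and all records are i.i.d. with law $P$. Given a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$, the target $\theta^*$ minimizes $R(\theta)=\mathbb E\,\ell(\theta;Z)$. The letters $c,C$ denote positive universal constants, which may change from line to line.

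**Definition 1** (One-shot protocol). A seed $W$, independent of the data, is known to all parties. Node $i$ computes a message $M_i$ from $W$, its sample and independent private coins. The server computes $\hat\theta$ from $W$ and the messages. The protocol may depend on $\ell$ and on the sample sizes. Message length and computation are unrestricted.

**Definition 2** (Leakage). An attack computes, for each node $i$, a list $\mathcal L_i\subset\mathcal Z$ of at most $n_i$ guesses from $(W,M_i)$. It may be randomized and may depend on $P$. Its yield is
$$\mathbb E\sum_{i}\#\{j:Z_{ij}\in\mathcal L_i\}.$$
The leakage of a protocol is the supremum of the yield over all attacks and all $P$ satisfying Assumption 2 below.

A guess counts only if all its $D$ bits are correct. For $K\in[1,N]$, we study
$$\mathcal E(K):=\sup_\ell\ \inf_{\text{leakage}\le K}\ \sup_P\ \mathbb E\|\hat\theta-\theta^*\|^2,$$
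where $\ell$ and $P$ satisfy Assumptions 1 and 2, and the infimum is over one-shot protocols.

**Main result of the paper.** Write $N_{>\nu}=\sum_{i:n_i>\nu}n_i$ and $n_{\max}=\max_in_i$. Under the conditions of Corollary 3, $\mathcal E(K)$ is governed by
$$r(K):=\frac1N+\max_i\frac1{n_i^2\,(K+N_{>n_i})}.\tag{1}$$
For equal sample sizes, $r(K)=1/N+1/(n^2K)$.

### 3.2 Regularity Assumptions

**Assumption 1** (Loss function). For every $z$, the function $\ell(\cdot;z)$ is twice differentiable, $\|\nabla\ell(0;z)\|\le1$, and $\frac12I\preceq\nabla^2\ell(\cdot;z)\preceq2I$. The Hessian is 1-Lipschitz in operator norm.

All empirical and population minimizers then have norm at most 2, and gradients have norm at most 7 on the ball of radius 3. On this ball, Assumptions 1 to 4 of Garin et al. hold.

**Assumption 2** (Unpredictable records). $\max_zP(z)\le2^{-D/2}$.

Without the messages, even an attacker who knows $P$ thus has yield at most $N^22^{-D/2}$.

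## 4 The Trade-off Between Accuracy and Reconstruction

### 4.1 Lower Bound for All One-Shot Protocols

**Theorem 1.** *Let $K\in[1,N]$ and $D>d\ge C\big(\log(ND)+n_{\max}/K\big)$. There is a loss satisfying Assumption 1 such that every one-shot protocol with leakage at most $K$ has*
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge c\,r(K)$$
*for some $P$ satisfying Assumption 2.*

In the proof, each of many possible locations of $\theta^*$ carries its own statistic of the records. The server needs the mean of the statistic at the true location, which a small node cannot identify. A Poincaré inequality shows that a message informative about a typical one of these statistics must determine individual records.

### 4.2 Matching Protocols

The following protocol uses disclosed records as a control variate, in the spirit of Johnson and Zhang (2013) and Jordan et al. (2019). Each node chooses its own expansion point, so no broadcast is needed.

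**Algorithm 1** (Aggregation with disclosed records). Set $w_i=n_i/N$ and $k=\lfloor K/2\rfloor$.

1. Node $i$ splits its sample into a first part of size $\lfloor n_i/2\rfloor$ and a second part.
2. It sends the empirical risk minimizer $A_i$ of the first part, with $A_i=0$ if that part is empty. It also sends the mean gradient $g_i$ of the second part at $A_i$. Each coordinate is rounded to $O(\log(2dN))$ bits.
3. In total, $k$ records at fixed positions of the second parts are sent in clear. Let $\hat R_0$ be their empirical risk.
4. If $k=0$, the server returns $\bar A=\sum_iw_iA_i$. Otherwise it returns the zero of
$$\hat G(\theta)=\nabla\hat R_0(\theta)+\sum_iw_i\big(g_i-\nabla\hat R_0(A_i)\big).$$

**Theorem 2.** *Let $\ell$ satisfy Assumption 1 and let $K\in[1,N]$.*

*(a) If $D\ge Cd\log(2dN)$, Algorithm 1 has leakage at most $K$ and MSE at most $C\big(\frac1N+\frac{m^2}{N^2K}\big)$.*

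*(b) If $D\ge Cd^3\log^2(2dN)$, some one-shot protocol has leakage at most $K$ and MSE at most $Cd^6\log^4(2N)\,r(K)$.*

Since $r(K)\ge1/N+1/(n_{\max}^2K)$, the two theorems give the following.

**Corollary 3.** *Let $K\in[1,N]$ and $d\ge C(\log(ND)+n_{\max}/K)$.*

*(a) If $n_{\max}\le\gamma N/m$ and $D\ge Cd\log(2dN)$, then*
$$\frac c{\gamma^2}\Big(\frac1N+\frac{m^2}{N^2K}\Big)\le\mathcal E(K)\le C\Big(\frac1N+\frac{m^2}{N^2K}\Big).$$

*(b) For arbitrary sample sizes, if $D\ge Cd^3\log^2(2dN)$, then*
$$c\,r(K)\le\mathcal E(K)\le Cd^6\log^4(2N)\,r(K).$$

When $K\ge n_{\max}$, part (b) allows $d\asymp\log N$ and $D\asymp\log^5N$. Its two sides then differ by a factor $O(\log^{10}N)$.

Interaction removes the trade-off.

**Proposition 4.** *Under Assumptions 1 and 2, if $D\ge Cd\log^2(2dN)$, there is a protocol with $O(\log 2N)$ rounds and MSE at most $C/N$ against which every attack has yield at most $2^{-D/4}$. This holds even if the attack sees the whole transcript.*

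### 4.3 Discussion

#### 4.3.1 The Sample Size Constraint

Take equal sample sizes, under the conditions of Corollary 3(a). The centralized rate is attainable exactly when $K\gtrsim m/n$. The constraint $n\gtrsim m$, known for averaging, therefore applies to every one-shot protocol whose leakage is bounded by a constant.

#### 4.3.2 Unbalanced Sample Sizes

In (1), the records of larger nodes are added to $K$. These nodes locate $\theta^*$ well enough to correct the bias of smaller nodes without disclosing anything. For one node of size $n_1$ among many nodes of size $n<n_1$,
$$r(K)\asymp\frac1N+\frac1{n^2(K+n_1)}+\frac1{n_1^2K}.$$
If $n_1\ge\max(N/n^2,\sqrt N)$, then $r(1)\asymp1/N$. Up to the factor in Theorem 2(b), a single large node then removes the need for disclosure.

#### 4.3.3 Differential Privacy

Suppose that, given $W$, each message is $(\varepsilon_0,\delta_0)$-differentially private with respect to the change of one record. Replacing $Z_{ij}$ by an independent copy gives
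$$\mathbb P(Z_{ij}\in\mathcal L_i)\le e^{\varepsilon_0}n_i2^{-D/2}+\delta_0.$$
Theorem 1 thus applies with $K=\min(N,1+N\delta_0)$ for every $\varepsilon_0\le D/4$. The lower bound survives a privacy parameter proportional to the length of a record.

## 5 An Efficient Attack on a Linear Model

The loss of Theorem 1 is built for the purpose, and the attack need not be efficient. We now show the same phenomenon in median regression, with an efficient attack.

Let $\phi$ be the standard normal density. Let $\mathcal M$ be the class of models
$$y=\beta^\top x+\xi,\qquad x\text{ uniform on }\{0,1\}^d,\qquad\|\beta\|_\infty\le1,$$
where $\xi$ is independent of $x$ and has density $g\phi$ for some 1-Lipschitz $g:\mathbb R\to[\frac12,\frac32]$. For the loss $|y-\theta_0-\theta^\top x|$, the optimal intercept $\theta_0^*$ is the median of $\xi$.

**Theorem 5.** *Let all $n_i=n$, let $d\ge3\log_2N$, and set $\Lambda=d^2\log(2dN)$. Suppose that a one-shot protocol satisfies $\mathbb E(\hat\theta_0-\theta_0^*)^2\le\varepsilon^2$ throughout $\mathcal M$, where*
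$$\frac1N\le\varepsilon^2\le\frac c{\Lambda n^2\sqrt m}.$$
*There is an attack that computes a list of feature vectors from each $(W,M_i)$, using $\mathrm{poly}(d,N)$ arithmetic operations, random draws and black-box calls to the protocol. When $\beta=0$ and $\xi$ is standard normal, the lists have expected total length at most $N$, and*
$$\mathbb E\sum_i\#\{j:x_{ij}\in\mathcal L_i\}\ge\frac c{\Lambda n\varepsilon^2}.$$

The centralized rate corresponds to $\varepsilon^2\asymp d/N$. If $m\gtrsim n^2d^6\log^2(dN)$, any one-shot protocol attaining it therefore reveals at least of order $m/(d^3\log(dN))$ complete feature vectors. Blind guessing recovers at most $N^22^{-d}\le1/N$. Since the attack is efficient whenever the protocol is, computational hardness cannot hide these vectors from the server.

## 6 Proofs

### 6.1 Proof of Theorem 1

Choose $\nu\in\{\frac12,n_1,\dots,n_m\}$ maximizing $1/(\nu^2(K+N_{>\nu}))$. The maximum is at least $r(K)/2$. Set
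$$h^2=\frac1{200\,\nu},\qquad\tau^2=\frac1{200\,(K+N_{>\nu})},\qquad\eta=e^{-d/100}.$$
Then $h,\tau\le0.1$. If $\nu<n_{\max}$, then $N_{>\nu}>\nu$. In every case, therefore, $\nu/(K+N_{>\nu})\le\max(1,n_{\max}/K)\le d$, and
$$\nu h^2d+\nu\tau^2\le d/100.\tag2$$

**The loss.** By the Gilbert–Varshamov bound, there is $V\subset\{-1,1\}^d$ with $|V|\ge e^{d/8}$ and pairwise Hamming distances at least $d/4$. The points $u_v=hv/\sqrt d$ have norm $h$ and are at least $h$ apart.

Write a record as $z=(x,b)$, with $x\in\mathcal X=\{-1,1\}^{D-1}$ and $b=\pm1$. Let $y(x)=(x^1,\dots,x^d)/\sqrt d$ be formed from the first $d$ coordinates of $x$. A *table* is a family of functions $\varphi_v:\mathcal X\to\{-1,1\}$ indexed by $v\in V$.

Let $g(u)=\kappa u^1(1-4\|u\|^2)_+^4$. This function is of class $C^3$. By the chain rule, a universal $\kappa>0$ makes its second and third derivatives at most $\frac12$ in operator norm. Define
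$$\ell(\theta;x,b)=\tfrac12\|\theta-y(x)\|^2+h^3\,b\sum_{v\in V}\varphi_v(x)\,g\Big(\frac{\theta-u_v}h\Big).$$
The supports of the summands have disjoint interiors and do not contain 0. Hence Assumption 1 holds for every table.

**The distributions.** For $v\in V$ and $t\in\{0,\tau\}$, let
$$P_{v,t}(x,b)=2^{-D}\big(1+t\,b\,\varphi_v(x)\big)\prod_{k\le d}(1+hv^kx^k).$$
This is at most $(1.1/2)^D$, so Assumption 2 holds. Under $P_{v,t}$ we have $\mathbb E\,y(x)=u_v$ and $\mathbb E\,b\varphi_v(x)=t$, which gives $\|\nabla R(u_v)\|=\kappa h^2t$. As $\nabla R$ is 2-Lipschitz, the minimizers under $P_{v,0}$ and $P_{v,\tau}$ are at distance at least $\Delta=\kappa h^2\tau/2$.

Write $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and let $\operatorname{avg}_v$ denote the average over $V$. The following lemma is the main step.

**Lemma 1.** *There is a table with the following property. Let $n\le\nu$, and let $M$ be any randomized function of $n$ i.i.d. records. Let $Q_{v,t}$ be the law of $M$ under $P_{v,t}$, and let $Y_v$ be the best yield of $n$ guesses computed from $M$ under $P_{v,\tau}$. Then*
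$$\operatorname{avg}_vd_H^2(Q_{v,\tau},Q_{v,0})\le16\,\tau^2\operatorname{avg}_vY_v+80N^2\eta.$$

Fix this table and a protocol with leakage at most $K$. Given $W$, the messages are independent, and $d_H^2$ is subadditive over products. We apply Lemma 1, conditionally on $W$, to every node with $n_i\le\nu$. For each $v$, the yields of these nodes sum to at most $K$ after averaging over $W$.

A node with $n_i>\nu$ contributes at most $n_i\,d_H^2(P_{v,\tau},P_{v,0})\le n_i\tau^2$, by data processing. For some $v$, the two laws of $(W,M_1,\dots,M_m)$ thus satisfy
$$d_H^2\le16\tau^2K+\tau^2N_{>\nu}+80N^3\eta\le\tfrac14,$$
where we used $d\ge C\log(ND)$. Their total variation distance is at most $d_H\le\frac12$. By Le Cam's two-point inequality, the MSE under one of the two distributions is at least
$$\frac{\Delta^2}{16}=\frac c{\nu^2(K+N_{>\nu})}\ge\frac c2\,r(K).\qquad\blacksquare$$

### 6.2 Proofs of Theorem 2 and Proposition 4

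**Lemma 2.** *Suppose that $k$ records at fixed positions are disclosed, and that each node otherwise sends a string of $B$ bits, over any number of rounds. Under Assumption 2, any attack on the whole transcript has yield at most $k+N^22^{B-D/2}$.*

**Lemma 3.** *Under Assumption 1, the estimates $A_i$ of Algorithm 1 satisfy*
$$\mathbb E\|A_i-\theta^*\|^4\le C/n_i^2,\qquad\|\mathbb EA_i-\theta^*\|\le C/n_i.$$
*Moreover, $\|A_i-\theta^*\|<C\sqrt{\log(2N)/n_i}$ with probability at least $1-N^{-2}$.*

Rounding each transmitted number to $O(\log(2dN))$ bits changes $\bar A$, the fields $\hat G$ below and their Jacobians by at most $1/(8N)$ on the relevant bounded sets. This affects only constants, so we omit it.

**Proof of Theorem 2(a).** Lemma 2 with $B=O(d\log(2dN))$ bounds the leakage by $K/2+1/2\le K$. By independence and Lemma 3,
$$\mathbb E\|\bar A-\theta^*\|^2\le C\sum_i\frac{w_i^2}{n_i}+C\Big(\sum_i\frac{w_i}{n_i}\Big)^2=C\Big(\frac1N+\frac{m^2}{N^2}\Big).\tag3$$
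This settles the case $k=0$, in which $K<2$.

Let $k\ge1$, so that $k\ge K/4$. The field $\hat G$ is the gradient of a $\frac12$-strongly convex function, hence $\|\hat\theta-\theta^*\|\le2\|\hat G(\theta^*)\|$. Condition on the first parts and put $\zeta(z)=\sum_iw_i(\nabla\ell(\theta^*;z)-\nabla\ell(A_i;z))$. Then
$$\hat G(\theta^*)=\sum_iw_i\big(g_i-\nabla R(A_i)\big)+\frac1k\sum_{z\text{ disclosed}}\big(\zeta(z)-\mathbb E_Z\zeta(Z)\big).$$
The first sum has second moment at most $C/N$. For the second, Taylor's formula at $\theta^*$ gives
$$\|\zeta(z)\|\le2\|\bar A-\theta^*\|+\tfrac12\sum_iw_i\|A_i-\theta^*\|^2.$$
By (3), Lemma 3 and Minkowski's inequality, the right-hand side has second moment at most $C(1/N+m^2/N^2)$. Averaging $k$ conditionally i.i.d. centered terms divides this by $k$. $\blacksquare$

**Proof of Theorem 2(b).** We use differences between resolutions, as do Salehkaleybar et al. (2021), together with the shifted grids of Chan (1998). For $l\ge0$, set
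$$\delta_l=2^{-l}/24,\qquad h_l=\delta_l/\sqrt d,\qquad\nu_l=\alpha4^l,\qquad\alpha=Cd^3\log(2N).$$
For every $\nu\ge1$, we have
$$\frac1{\nu^2(K+N_{>\nu})}\le r(K).\tag4$$
Indeed, replace $\nu$ by the largest $n_i\le\nu$. If there is none, then $N_{>\nu}=N$.

If $N_{>\nu_0}<K$, part (a) gives MSE at most $C/K\le C\alpha^2r(K)$ by (4). Otherwise, let $J$ be the largest $l$ with $N_{>\nu_l}\ge K$. Then $J\le C\log(2N)$.

*Messages.* Node $i$ splits its sample and computes $A_i$ as before. It is *active* at level $l\le J$ if $n_i>\nu_l$. At that level, consider the $d+1$ partitions into cubes of side $h_l$, shifted by $\frac{jh_l}{d+1}(1,\dots,1)$ for $j=0,\dots,d$. An active node sends the centers of the $d+1$ cubes containing $A_i$. At each center it sends the gradient and Hessian of the empirical risk of its second part. Again $k=\lfloor K/2\rfloor$ records of the second parts are disclosed. Lemma 2 with $B=O(d^3\log^2(2dN))$ bounds the leakage by $K$.

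*Common centers.* By Lemma 3, there is an event of probability at least $1-1/N$, determined by the first parts, on which
$$\|A_i-\theta^*\|<\frac{h_l}{2(d+1)}$$
whenever node $i$ is active at level $l$. Each coordinate of $\theta^*$ is strictly within this distance of a boundary for at most one shift $j$. For some shift, therefore, all active nodes report the same cube.

The server picks a center $a_l$ reported by all nodes active at level $l$, and returns 0 if there is none. On the event above, $\|a_l-\theta^*\|\le\delta_l$. The output defined below is always bounded, so the complementary event contributes at most $C/N$ to the MSE.

*Estimator.* For a vector field $F$, let $\mathcal T_lF(\theta)=F(a_l)+F'(a_l)(\theta-a_l)$. Let $F_l$ be the gradient of the pooled empirical risk of the second parts of the nodes active at level $l$. Set
$$\hat G=\mathcal T_0F_0+\sum_{l=1}^J(\mathcal T_l-\mathcal T_{l-1})F_l+(I-\mathcal T_J)\nabla\hat R_0,$$
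omitting the last term if $k=0$. The server can compute this field, which is a gradient. It returns a minimizer of the potential over the ball of radius $\delta_0$ around $a_0$.

On the event above, this ball contains $\theta^*$. Since Hessians are 1-Lipschitz, the Jacobian of $\hat G$ on the ball is at least $(\frac12-6\delta_0)I=\frac14I$. Hence $\|\hat\theta-\theta^*\|\le4\|\hat G(\theta^*)\|$.

*Error.* Condition on the first parts. The mean of $\hat G(\theta^*)$ telescopes to 0 if $k\ge1$, and has norm at most $\delta_J^2/2$ if $k=0$. The term of level $l$ averages at least $N_{>\nu_l}/2$ i.i.d. vectors of norm at most $C4^{-l}$. The last term averages $k$ i.i.d. vectors of norm at most $C4^{-J}$. By Minkowski's inequality,
$$\big(\mathbb E\|\hat G(\theta^*)\|^2\big)^{1/2}\le C\sum_{l=0}^J\frac{4^{-l}}{\sqrt{N_{>\nu_l}}}+C\frac{4^{-J}}{\sqrt K}\le C\sum_{l=0}^{J+1}\frac{\alpha}{\nu_l\sqrt{K+N_{>\nu_l}}}.$$
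The second inequality uses the definition of $J$. By (4), the sum is at most $C\alpha(J+2)\sqrt{r(K)}$, which proves the claim. $\blacksquare$

**Proof of Proposition 4.** Run gradient descent on the pooled empirical risk, starting from 0 with step $\frac12$. Each node sends its rounded gradient in every round. An exact step contracts the distance to the pooled minimizer by a factor $\frac34$, so $O(\log2N)$ rounds bring the iterate within $C/N$ of it. By strong convexity, the pooled minimizer has MSE at most $C/N$. Apply Lemma 2 with $k=0$ and $B=O(d\log^2(2dN))$. $\blacksquare$

### 6.3 Proof of Theorem 5

We correlate the server's answer with a score, as in fingerprinting arguments (Dwork et al. (2015)). The attacker reruns the server on one true message and simulated other messages, as in the residual function attack of Halevi et al. (2011). The periodic perturbation of the noise is related to continuous LWE (Bruna et al. (2021)).

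We use the algorithm of Goldreich and Levin (1989), in the form of Kushilevitz and Mansour (1993). Write $\chi_S(x)=(-1)^{S\cdot x}$ for $S,x\in\{0,1\}^d$, and $\hat F(x)=\mathbb E_SF(S)\chi_S(x)$ with $S$ uniform. Given queries to $F:\{0,1\}^d\to[-1,1]$ and a threshold $\rho$, the algorithm runs in time $\mathrm{poly}(d,1/\rho)$. With probability at least $1-2^{-d-1}$, it returns a set containing all $x$ with $|\hat F(x)|\ge\rho$ and only $x$ with $|\hat F(x)|\ge\rho/2$. It also estimates these magnitudes within a factor 2.

The algorithm uses $F$ only to estimate, by sample means, the prefix weights
$$\sum_{x\text{ with prefix }a}\hat F(x)^2=\mathbb E\big[F(S,S'')F(S',S'')\chi_{S\oplus S'}(a)\big].$$
It therefore also works when each query returns an independent unbiased estimate in $[-1,1]$.

**Step 1: a test.** Set $\omega^2=C_1\Lambda n$ with $C_1$ large, and $t=32\omega\varepsilon$. If the constant $c$ in the hypothesis is small enough, then $\delta:=\sqrt m\,nt^2$ is below any prescribed constant. Comparing the two bounds on $\varepsilon^2$ also gives $\omega^2\le\sqrt m$. In particular, $t\le\frac12$ and $t\omega\le1$.

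For $S\in\{0,1\}^d$ and $s\in[0,t]$, let $P_{S,s}\in\mathcal M$ have $\beta=\pi S/\omega$ and noise density $\phi(\xi)(1+s\sin\omega\xi)$. Write $P_*$ for the law with $\beta=0$ and standard normal noise.

Two integrations by parts give
$$\int_0^\infty\phi(\xi)\sin(\omega\xi)\,d\xi\ge\frac{\phi(0)}\omega-\frac{2\phi(1)}{\omega^2}\ge\frac1{4\omega}.$$
The noise density is at most 1. The median is thus 0 for $s=0$, and at least $t/(4\omega)=8\varepsilon$ for $s=t$. By Chebyshev's inequality, the test $\Psi=\mathbb 1\{\hat\theta_0>4\varepsilon\}$ satisfies $\mathbb E_{S,t}\Psi-\mathbb E_{S,0}\Psi\ge\frac78$. For independent uniform $S$ and $s$, it follows that
$$\mathbb E\big[\partial_s\mathbb E_{S,s}\Psi\big]\ge\frac7{8t}.\tag5$$

**Step 2: likelihoods of one node.** The likelihood ratio of $P_{S,s}^n$ to $P_{S,0}^n$ is $\prod_j(1+se_j)$, where
$$e_j=\sin\big(\omega(y_j-\beta^\top x_j)\big)=\chi_S(x_j)\sin(\omega y_j).$$
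Under $P_{S,0}$, the $e_j$ are i.i.d., centered and bounded by 1. The product is at least $\exp(s\sum_je_j-ns^2)$. By Hoeffding's inequality, it is at least $e^{-2}$ except with probability $e^{-\sqrt m/(2\delta)}\le1/m$. Moreover,
$$\partial_s\prod_j(1+se_j)=\sum_je_j+\mathrm{Rem},\qquad\mathbb E_{S,0}\mathrm{Rem}^2\le\sum_{k\ge2}\binom nkk^2s^{2k-2}\le Cn^2t^2.\tag6$$

The likelihood ratio $L(S)$ of $P_{S,0}^n$ to $P_*^n$ satisfies
$$\log L(S)=\frac\pi\omega\sum_kS_k\sum_jy_jx_j^k-\frac{\pi^2}{2\omega^2}\sum_{k,l}S_kS_l\sum_jx_j^kx_j^l.$$
Each coefficient in the double sum over $k,l$ is at most $1/(2d^2)$ in absolute value. Let $\mathcal G$ be the event that every linear coefficient is at most $1/(2d)$ in absolute value. Gaussian tail bounds give $P_*^n(\mathcal G^c)\le(2dN)^{-10}$. Since $\mathbb E_*L(S)^2\le e^{n\pi^2d^2/\omega^2}\le e$, we also have $P_{S,0}^n(\mathcal G^c)\le2(2dN)^{-5}$.

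On $\mathcal G$, we have $L(S)\ge e^{-1}$. We also need to bound the Fourier coefficients of $L$. Let $\lambda$ be the law on $\{0,1\}^d$ with mass $\frac12$ at 0 and $\frac1{2d}$ at each basis vector. On $\mathcal G$, the Fourier coefficients of $\log L$ are bounded in absolute value by the probability measure $\lambda'=\frac12(\lambda+\lambda*\lambda)$, where convolution is modulo 2. Expanding the exponential gives
$$|\hat L(U)|\le e\,q(U)\quad\text{on }\mathcal G.\tag7$$
Here $q$ is the law of the sum modulo 2 of a Poisson(1) number of independent draws from $\lambda'$. It does not depend on the data.

**Step 3: records carry large Fourier coefficients.** For given $s$, $W$ and $M_i$, define
$$F_i(S)=\mathbb E_{S,s}[\Psi\mid W,M_i]-\mathbb E_{S,s}[\Psi\mid W].$$
The first term is the mean result of running the server on $M_i$ and on other messages simulated under $P_{S,s}$. The attacker thus obtains an unbiased estimate of $F_i(S)$ in $[-1,1]$ from two simulations.

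The messages are independent given $W$, so Bessel's inequality gives $\sum_i\mathbb E_{S,s}F_i(S)^2\le1$. We change the law of the sample of node $i$, using $|F_i|\le1$ and the lower bounds on both likelihood ratios from Step 2. This gives
$$\sum_i\mathbb E_{S,0}F_i(S)^2\le C_2,\qquad\sum_i\mathbb E_*F_i(S)^2\le C_2.\tag8$$

The score of each node is centered, so
$$\partial_s\mathbb E_{S,s}\Psi=\sum_i\mathbb E_{S,0}\Big[F_i(S)\Big(\sum_je_{ij}+\mathrm{Rem}_i\Big)\Big].$$
By (6), (8) and the Cauchy–Schwarz inequality, the remainders contribute at most $C\sqrt m\,nt=C\delta/t\le1/(8t)$. In the other terms, the events $\mathcal G_i^c$ contribute at most $2N(2dN)^{-5}\le1/(4t)$. Hence (5) gives
$$\frac1{2t}\le\sum_{i,j}\mathbb E_*\Big[\mathbb 1_{\mathcal G_i}\sin(\omega y_{ij})\;\mathbb E_S\big[F_i(S)L_i(S)\chi_S(x_{ij})\big]\Big],$$
where $\mathbb E_*$ now also averages over $s$. The inner expectation equals $\sum_U\hat L_i(U)\hat F_i(x_{ij}\oplus U)$.

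Draw $U\sim q$ independently, and put $a_{ij}=|\hat F_i(x_{ij}\oplus U)|$. By (7), (8) and Parseval's identity,
$$\sum_{i,j}\mathbb E_*a_{ij}\ge\frac1{6t},\qquad\sum_i\mathbb E_*\sum_x\hat F_i(x)^2\le C_2,\qquad\sum_{i,j}\mathbb E_*a_{ij}^2\le C_2+1.\tag9$$
In the last bound, repeated feature vectors within a node contribute at most $Nn^22^{-d}\le1$.

**Step 4: the attack.** Let $\rho=1/(12tN)$ and $C_3=24(C_2+1)$. The attacker draws $s$ and $U$, and runs the Goldreich–Levin algorithm on $F_i$ with threshold $\rho$. For each returned $x$, with estimated magnitude $\tilde a$, it adds $x\oplus U$ to $\mathcal L_i$ with probability $\frac14\min(1,\tilde a/(C_3t))$. Since $1/\rho\le6N$, this takes polynomial time.

For every $a\ge0$,
$$a\le\rho+\mathbb 1\{a\ge\rho\}\min(a,C_3t)+\frac{a^2}{C_3t}.$$
Together with (9), this gives
$$\sum_{i,j}\mathbb E_*\big[\mathbb 1\{a_{ij}\ge\rho\}\min(a_{ij},C_3t)\big]\ge\frac1{24t}.$$
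A vector $x_{ij}$ with $a_{ij}\ge\rho$ is listed with probability at least $\min(a_{ij},C_3t)/(16C_3t)$. The yield is therefore at least $c/t^2$, which is of order $1/(\Lambda n\varepsilon^2)$.

In a successful run, each returned $x$ is kept with probability at most $\hat F_i(x)^2/(C_3t\rho)$. By (9), successful runs contribute at most $12C_2N/C_3\le N/2$ to the expected total length. Failed runs contribute at most $m\,2^d\,2^{-d-1}\le N/2$. $\blacksquare$

### 6.4 Proofs of the lemmas

**Proof of Lemma 1.** We first treat a function $\psi$ drawn independently of the way the message is computed. We then find one table that works for all messages.

For a sample $X=((x_j,b_j))_{j\le n}$ and a function $\psi:\mathcal X\to\{-1,1\}$, let
$$L_v(X)=\mathbb 1\{x_1,\dots,x_n\text{ distinct}\}\prod_{j\le n}\prod_{k\le d}(1+hv^kx_j^k),$$
$$L_{v,\psi}(X)=L_v(X)\prod_{j\le n}\big(1+\tau b_j\psi(x_j)\big).$$
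For uniform $X$, inequality (2) gives
$$\mathbb EL_v^2,\ \mathbb EL_{v,\psi}^2\le\big((1+h^2)^d(1+\tau^2)\big)^n\le\eta^{-1}.\tag{10}$$

Write $x\in X$ if $x$ is one of the $x_j$. For a probability measure $\mu$ on $\mathcal Z^n$, set
$$f_0=\int L_v\,d\mu,\qquad f=\int L_{v,\psi}\,d\mu,\qquad p_x=\int L_{v,\psi}\,\mathbb 1\{x\in X\}\,d\mu.$$
Define the following functions of $(\mu,v,\psi)$, with the convention $0/0=0$:
$$\mathsf H=(\sqrt f-\sqrt{f_0})^2,\qquad\mathsf S=\frac1f\sum_xp_x^2,\qquad\mathsf A=\max_{|\mathcal L|\le n}\sum_{x\in\mathcal L}p_x,\qquad\Gamma=\mathsf H-8\tau^2\mathsf S.$$
Since $p_x\le f$ and $\sum_xp_x=nf$, we have $|\Gamma|\le3n(f+f_0)$.

*Step 1: a uniformly random $\psi$.* We claim that
$$\mathbb E_\psi\Gamma(\mu,v,\psi)\le0\quad\text{for all }\mu,v.\tag{11}$$
We may assume $f_0>0$, so that $f>0$. Because only samples with distinct $x_j$ contribute, $\mathbb E_\psi f=f_0$. As $\mathbb E_\psi\sqrt f\le\sqrt{f_0}$,
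$$\mathbb E_\psi\mathsf H=2f_0-2\sqrt{f_0}\,\mathbb E_\psi\sqrt f\le2\operatorname{Var}_\psi\sqrt f.$$

Let $\psi^x$ be $\psi$ with its sign flipped at $x$. Only samples containing $x$ are affected, so
$$|f(\psi)-f(\psi^x)|\le\frac{2\tau}{1-\tau}\,p_x\le4\tau p_x.$$
The Poincaré inequality on the discrete cube now gives
$$\operatorname{Var}_\psi\sqrt f\le\frac14\sum_x\mathbb E_\psi\big(\sqrt{f(\psi)}-\sqrt{f(\psi^x)}\big)^2\le\frac14\sum_x\mathbb E_\psi\frac{16\tau^2p_x^2}f=4\tau^2\,\mathbb E_\psi\mathsf S.$$
This proves (11).

*Step 2: choice of the table.* Let $T=\lceil\eta^{-3}\rceil$, and let $\tilde\Gamma$ be $\Gamma$ clipped to $[-\eta^{-2},\eta^{-2}]$. Draw the $\varphi_v$ independently and uniformly. Fix the empirical measure $\hat\mu$ of $T$ elements of $\mathcal Z^n$. Since $|V|\ge\eta^{-12}$, Hoeffding's inequality shows that
$$\operatorname{avg}_v\big[\tilde\Gamma(\hat\mu,v,\varphi_v)-\mathbb E_\psi\tilde\Gamma(\hat\mu,v,\psi)\big]\le\eta\tag{12}$$
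except with probability $\exp(-\eta^{-6}/2)$. There are at most $N2^{NDT}\le\exp(4ND\eta^{-3})$ pairs $(n,\hat\mu)$. The condition on $d$ ensures $\eta^{-3}>8ND$. Some table therefore satisfies (12) for all these pairs, and we fix it.

*Step 3: an arbitrary message.* Until the last paragraph of the proof, expectations refer to a uniform sample $X$ and to the message $M$ computed from it. Let $\mu_M$ be the conditional law of $X$ given $M$. Draw $X_1,\dots,X_T$ i.i.d. from $\mu_M$, and let $\hat\mu$ be their empirical measure.

Each $X_k$ is marginally uniform. By (10), $\mathbb E\,\Gamma(\hat\mu,v,\psi)^2\le36n^2/\eta$ for all $v$ and $\psi$. Also $|\Gamma-\tilde\Gamma|\le\eta^2\Gamma^2$. Combining this with (11) and (12),
$$\operatorname{avg}_v\mathbb E\,\Gamma(\hat\mu,v,\varphi_v)\le\eta+72n^2\eta.\tag{13}$$

We now return from $\hat\mu$ to $\mu_M$, omitting the arguments $(v,\varphi_v)$. The function $\mathsf H$ is convex in $\mu$, so
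$$\mathbb E\,\mathsf H(\mu_M)\le\mathbb E\,\mathsf H(\hat\mu).\tag{14}$$
Write $L_k=L_{v,\varphi_v}(X_k)$, and let $|X_k\cap X_l|$ count the values $x$ common to both samples. Then
$$\mathsf S(\hat\mu)=\frac1T\sum_{k,l}\frac{L_kL_l\,|X_k\cap X_l|}{\sum_rL_r}.$$
The terms with $k=l$ sum to at most $\frac nT(\sum_kL_k^2)^{1/2}$. By (10), their expectation is at most $n\eta$.

In the other terms, lower the denominator to $\sum_{r\ne k}L_r$. For fixed $k$, the weights $L_l/\sum_{r\ne k}L_r$ sum to at most 1 over $l\ne k$, and they do not involve $X_k$. Given $M$ and all the samples other than $X_k$, the mean of $L_k|X_k\cap X_l|$ is
$$\sum_{x\in X_l}p_x(\mu_M)\le\mathsf A(\mu_M).$$
Hence
$$\mathbb E\,\mathsf S(\hat\mu)\le\mathbb E\,\mathsf A(\mu_M)+n\eta.\tag{15}$$

*Step 4: conclusion.* With respect to the law of $M$, the densities of $Q_{v,\tau}$ and $Q_{v,0}$ are $f(\mu_M)+f'$ and $f_0(\mu_M)+f_0'$. The nonnegative terms $f',f_0'$ come from samples with a repeated $x_j$. Each has integral at most $n^22^{-D/2}\le n^2\eta$. Since
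$$\big(\sqrt{f+f'}-\sqrt{f_0+f_0'}\big)^2\le\mathsf H+f'+f_0',$$
inequalities (13) to (15) yield
$$\operatorname{avg}_vd_H^2(Q_{v,\tau},Q_{v,0})\le8\tau^2\operatorname{avg}_v\mathbb E\,\mathsf A(\mu_M,v,\varphi_v)+80N^2\eta.$$

Consider the attack that takes the list achieving $\mathsf A(\mu_M,v,\varphi_v)$ and appends a uniform sign to each entry. On samples with distinct $x_j$, the function $L_{v,\varphi_v}$ is the density of $P_{v,\tau}^n$ with respect to the uniform law. Under $P_{v,\tau}$, this attack thus has yield at least $\frac12\mathbb E\,\mathsf A(\mu_M,v,\varphi_v)$. This quantity is therefore at most $Y_v$, which proves the lemma. $\blacksquare$

**Proof of Lemma 2.** Fix an undisclosed record $Z_{ij}$. Condition on all coins and all other records, which are independent of it. The list $\mathcal L_i$ is then determined by the $B$ bits sent by node $i$. It lies in a fixed set of size at most $n_i2^B$, which contains $Z_{ij}$ with probability at most $n_i2^{B-D/2}$. Sum over the records. $\blacksquare$

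**Proof of Lemma 3.** The case $n_i=1$ follows from $\|\theta^*\|\le2$. Otherwise, let $p=\lfloor n_i/2\rfloor\ge n_i/3$, and let $\hat R$ be the empirical risk of the first part $Z_1,\dots,Z_p$.

Strong convexity gives $\|A_i-\theta^*\|\le2\|\nabla\hat R(\theta^*)\|$. This gradient averages $p$ centered i.i.d. vectors of norm at most 7. By the bounded differences inequality,
$$\mathbb P\big(\|\nabla\hat R(\theta^*)\|>(7+u)/\sqrt p\big)\le e^{-u^2/98}.$$
The moment bound and the tail bound follow.

For the bias we use stability (Bousquet and Elisseeff (2002)). Let $A_i'$ be the minimizer obtained after replacing $Z_1$ by an independent copy. Strong convexity gives $\|A_i-A_i'\|\le28/p$. By symmetry, $\mathbb E\nabla\ell(A_i;Z_1)=\mathbb E\nabla\hat R(A_i)=0$. Therefore
$$\|\mathbb E\nabla R(A_i)\|=\big\|\mathbb E[\nabla\ell(A_i';Z_1)-\nabla\ell(A_i;Z_1)]\big\|\le56/p.$$
Finally, $\|\nabla R(A_i)-\nabla^2R(\theta^*)(A_i-\theta^*)\|\le\frac12\|A_i-\theta^*\|^2$. Taking expectations and using $\nabla^2R(\theta^*)\succeq\frac12I$ gives $\|\mathbb EA_i-\theta^*\|\le C/p$. $\blacksquare$

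## 7 Conclusion

Under the conditions of Corollary 3, the bias of one-shot aggregation with comparable sample sizes can be reduced in the worst case only by exposing records, and $K$ exposed records divide its square by $K$. With unbalanced sample sizes, the records of larger nodes can take the place of exposed ones. In median regression, the exposure can be exploited in polynomial time.

These results have limits. The loss of Theorem 1 depends on the sample sizes and on $K$, and losses with short sufficient statistics, such as least squares, escape the lower bound. Definition 1 excludes secrets shared among the nodes, and hence secure aggregation. For very unbalanced sizes and $K$ much smaller than $n_{\max}$, the required dimension is large and the gap in Corollary 3(b) is polynomial. Closing this gap and treating analytic losses, such as the logistic loss, are left open.

## References

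Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.

Attias, I., Dziugaite, G. K., Haghifam, M., Livni, R. and Roy, D. M. (2024). Information complexity of stochastic convex optimization: applications to generalization and memorization. *ICML*.

Bhowmick, A., Duchi, J., Freudiger, J., Kapoor, G. and Rogers, R. (2018). Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *JMLR* 2.

Brown, G., Bun, M., Feldman, V., Smith, A. and Talwar, K. (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC*.

Chan, T. M. (1998). Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* 20.

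Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.

Dinur, I. and Nissim, K. (2003). Revealing information while preserving privacy. *PODS*.

Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.

Feldman, V., Kornowski, G. and Lyu, X. (2025). Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.

Garin, M., Evgeniou, T. and Vayatis, N. A weighting scheme for one-shot federated learning. SSRN 4035732.

Goldreich, O. and Levin, L. (1989). A hard-core predicate for all one-way functions. *STOC*.

Halevi, S., Lindell, Y. and Pinkas, B. (2011). Secure computation on the web: computing without simultaneous interaction. *CRYPTO*.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

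Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *JASA* 114.

Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S. and Smith, A. (2011). What can we learn privately? *SIAM J. Comput.* 40.

Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* 22.

Levi, A. and Dagan, Y. (2026). A theoretical reduction from membership inference to reconstruction attacks against learners. arXiv:2611.11680.

Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2021). One-shot federated learning: theoretical limits and algorithms to achieve them. *JMLR* 22.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *JMLR* 14.

Zhu, L., Liu, Z. and Han, S. (2019). Deep leakage from gradients. *NeurIPS*.
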